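# Model Portfolios for Sequential Classification: How Many LLMs Do You Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker classifies an item by querying large language models (LLMs) one at a time. It pays for each query and for the total delay, and may err with probability at most $\alpha$. We ask how many LLMs must be kept from an arbitrary pool to come within a factor $1+\epsilon$ of the best adaptive policy for the whole pool. Earlier answers fix the pool and let $\alpha\to0$. Ours hold for all pools at a given $\alpha$. With $K$ classes and any fixed small $\epsilon$, the worst-case number is $\Theta(\log^{K-2}(1/\alpha))$. For binary classification, polynomially many LLMs in $1/\epsilon$ suffice, whatever the pool size, accuracies, prices, delays and confidence level. With three classes, no number independent of $\alpha$ suffices. For linear delay costs, we give two ways to remove the dependence on $\alpha$. If the error may rise to $\alpha^{1-\epsilon}$, the number is $\epsilon^{-(K-1)}$ up to logarithmic factors. If output alphabets are bounded, it is exponential in a power of $1/\epsilon$.

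## 1. Introduction

An AI platform can choose among a very large number of classifiers, since each combination of model, prompt and decoding rule is a separate information source. Every source in production must be calibrated and monitored. The platform therefore needs to know how much it loses by keeping only a small portfolio.

Li et al. (2026) study this question for binary classification with query prices and a convex delay penalty. They prove that, for a fixed pool, two specialists are asymptotically optimal as the error tolerance $\alpha$ tends to zero. They also construct, for each small $\alpha$, a pool of about $\sqrt{\log(1/\alpha)}$ LLMs in which an exactly optimal policy needs every one.

These results leave open what happens at the tolerance a platform actually uses. The constants in the first result depend on the pool, and its asymptotic regime requires a single answer to carry a negligible share of the necessary evidence. That can fail for an accurate LLM. The second result does not say whether the additional LLMs save a noticeable fraction of the cost.

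This paper determines the worst-case portfolio size needed for cost within $1+\epsilon$ of the optimum. Entries in the table that do not mention $\alpha$ are worst cases over $\alpha$.

| Setting | Number of LLMs needed |
|---|---|
| Two classes | $\epsilon^{-\Theta(1)}$ |
| $K$ classes, fixed $\epsilon$ | $\Theta(\log^{K-2}(1/\alpha))$ |
| $K$ classes, error relaxed to $\alpha^{1-\epsilon}$, linear delay cost | $\widetilde\Theta(\epsilon^{-(K-1)})$ |
| $K\ge3$ classes, fixed alphabet size $q>K$, linear delay cost | $\exp(\epsilon^{-\Theta(1)})$ |

Our contributions are as follows.

- **A uniform guarantee.** For two classes, the portfolio size depends on neither the pool nor $\alpha$. Signals may be arbitrarily weak or strong, and waiting times need only the moment that appears in the objective.
- **A sharp limit.** For every $K$, our upper and lower bounds match in $\alpha$. They show that the uniform guarantee is special to two classes.
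- **A method.** We compress the record of where an optimal policy queries each LLM into a short list. The list certifies that the LLMs on it are nearly as good as the whole pool.

### 1.1 Related Literature

Sequential testing and design originate with Wald (1945) and Chernoff (1959). In Chernoff's theory, each class has an optimal allocation supported on at most $K-1$ experiments. Hence $K(K-1)$ experiments suffice to first order for a fixed pool. Keener (1984) and Lalley and Lorden (1986) study higher-order terms, and Naghshvar and Javidi (2013) give bounds in terms of the pool's divergences. For fixed-sample decentralized detection, Tsitsiklis (1988) shows that $K(K-1)/2$ distinct rules are asymptotically sufficient.

Besides Li et al. (2026), the closest work is Peng and Cheng (2026). They show that deleting an experiment costs $O(1)$ expected draws under a target hypothesis if a mixture of the others matches its log-likelihood moments through degree four. Their pool is fixed and their constants depend on it. Our bounds are multiplicative and uniform over pools.

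Among studies of LLM classifiers, Dean et al. (2026) optimize nonadaptive multi-class query plans. Khalaf et al. (2026) compute adaptive policies by dynamic programming. They observe on several binary tasks that two or three classifiers recover the performance of the full pool.

Our proof borrows three tools. Smoothing a value function while preserving its Bellman inequality follows Krylov (2000). Occupation measures and low-dimensional approximations of value functions are standard in the linear programming approach to control (de Farias and Van Roy 2004). The compression step is Richter's (1957) form of Carathéodory's theorem. The new work lies in making these tools uniform over pools and in using monotonicity to remove one dimension.

### 1.2 Organization

Section 2 defines the problem. Sections 3 and 4 give the lower and upper bounds. Section 5 treats the stopping rule of Li et al. (2026), and Section 6 treats bounded alphabets. Section 7 concludes. All proofs are in the appendix.

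## 2. Model

The unknown class $\theta\in[K]$, $K\ge2$, has prior $\xi$ with smallest entry $\xi_{\min}>0$. LLM $j\in[M]$ has a price $c_j>0$, a random waiting time $T_j\ge0$, and a finite output alphabet. Its output has law $P_{j,a}$ when $\theta=a$. An output may be a label, a score or any other finite message.

### 2.1 Policies and the Objective

A policy $\pi$ uses past outputs, past waiting times and an independent random seed to choose queries $j_1,j_2,\dots$. It stops after $\tau<\infty$ queries and announces a class $D$. We write $p_n$ for the posterior after $n$ queries, $p^\pi$ for the terminal posterior, and $\mathbb P_a,\mathbb E_a$ for conditioning on $\theta=a$.

Let $C_\pi$ be the total price and $W_\pi$ the total waiting time. As in Li et al. (2026), the cost is
$$\mathcal R(\pi)=\mathbb E[C_\pi+g(W_\pi)],\qquad g(t)=ct^\rho,\quad c\ge0,\ \rho\ge1 .$$
For a *portfolio* $S\subseteq[M]$, let $\mathcal R_S^*(\alpha)$ be the infimum of $\mathcal R(\pi)$ over policies that query only $S$ and satisfy $\mathbb P(D\ne\theta)\le\alpha$.

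**Definition 1 (Portfolio number).** Let $k(\alpha,\beta,\epsilon)$ be the least $k$ such that every pool contains a portfolio $S$ with $|S|\le k$ and
$$\mathcal R^*_S(\beta)\le(1+\epsilon)\,\mathcal R^*_{[M]}(\alpha).$$

The main case is $\beta=\alpha$, where no accuracy is given up.

### 2.2 Assumptions and Conventions

**Assumption 1.** Given $\theta$, each query returns a fresh independent output, and $P_{j,a}(y)>0$ for all $j,a,y$. Waiting times are fresh draws, independent of the class and the outputs, with $\mathbb ET_j^\rho<\infty$.

Throughout, $0<\alpha\le\beta\le\xi_{\min}/4$ and $0<\epsilon\le\epsilon_0$. The small constant $\epsilon_0$ and all implied constants depend only on $K$, $\xi$ and $\rho$, unless stated otherwise. A tilde hides a power of $\log(1/\epsilon)$. It never hides a dependence on $\alpha$ or the pool.

## 3. Near-Optimal Policies May Need Many LLMs

We begin by showing that a large pool can save a fixed fraction of the cost.

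**Theorem 1 (Lower bound).** Let $N'=\log(1/\alpha)\big/\log\big(\beta/(\alpha\epsilon)\big)$. Then
$$k(\alpha,\beta,\epsilon)=\Omega\big((N')^{K-2}\min\{N',1/\epsilon\}\big).$$

To see the mechanism, take $K=3$ and suppose class 3 is true. Announcing it requires about $\log(1/\alpha)$ units of evidence against each rival. A cheap *screener* supplies part of this evidence and splits it randomly between the rivals. For each split, one *finisher* supplies exactly the remainder.

A finisher built for another split gives too much evidence against one rival and too little against the other, so another query is needed. There are of order $\log(1/\alpha)$ distinguishable splits, and a good portfolio must contain the finishers for most of them.

**Remark 1.** The proof counts only errors that confuse class $K$ with the other classes. The bound therefore also applies to a yes-or-no task whose negative items come in $K-1$ hidden types.

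## 4. Small Portfolios

### 4.1 The Upper Bound

The next theorem shows that the construction above has the worst possible dependence on $\alpha$.

**Theorem 2 (Upper bound).** Let
$$N=\frac1\epsilon+\frac{\log(1/\alpha)}{\epsilon+\log(\beta/\alpha)} .$$
Then
$$k(\alpha,\beta,\epsilon)=\begin{cases}\widetilde O\big(N^{K-2}\min\{N,\epsilon^{-6}\}\big),&\rho=1,\\[1mm] \widetilde O\big(N^{K-2}\epsilon^{-3\rho-6}\big),&\rho>1.\end{cases}$$

Combining the two theorems gives the following.

**Corollary 1.**

1. For fixed $\epsilon$, $k(\alpha,\alpha,\epsilon)=\Theta(\log^{K-2}(1/\alpha))$, with constants depending also on $\epsilon$.
2. For $K=2$, $\sup_\alpha k(\alpha,\alpha,\epsilon)$ is $\Omega(1/\epsilon)$ and at most polynomial in $1/\epsilon$.
3. For $\rho=1$, $\sup_\alpha k(\alpha,\alpha^{1-\epsilon},\epsilon)=\widetilde\Theta(\epsilon^{-(K-1)})$.

The proof has two ingredients. The first identifies how precisely evidence must be tracked, and the second builds a portfolio that works at that precision.

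### 4.2 Evidence Scales

Fix a finite-cost benchmark policy $\pi$ on the full pool with error at most $\alpha$. If $\rho=1$ or $c=0$, add $c\,\mathbb ET_j$ to each price and set $T_j=0$. This changes nothing, because a policy can simulate the old waiting times with its seed.

Choose units so that $\mathcal R(\pi)=1$ and $g(t)=t^\rho$, and put $\bar c_j=c_j+\mathbb ET_j+\mathbb ET_j^\rho$. Since $g$ is superadditive and $\mathbb EW_\pi\le1$,
$$\mathbb E\sum_{n\le\tau}\bar c_{j_n}\le2. \tag{1}$$

Let $\kappa=\epsilon^{\rho+1}$, except in Section 5, where $\kappa=\epsilon^{2\rho+1}$. For $a\ne b$, define
$$s_0=1+\frac{\log(\beta/\alpha)}{2\epsilon},\qquad d_{j,ab}(s)=1-\sum_yP_{j,a}(y)^{1-\frac1{2s}}P_{j,b}(y)^{\frac1{2s}} .$$
The *scale* $s_{ab}$ is the least $s\ge s_0$ such that
$$d_{j,ab}(s)\le\bar c_j/\kappa\qquad\text{for all }j\in[M]. \tag{2}$$
It exists because each $d_{j,ab}$ is continuous and vanishes at infinity. Call $(a,b)$ *cheap* if $s_{ab}>s_0$. For such a pair, a shortfall of $s_{ab}$ units of evidence can be made up at negligible cost.

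**Lemma 1.** Each cheap pair $(a,b)$ has a *check*: a fixed batch of queries to one LLM, with price $O(\epsilon)$ and delay of $L^\rho$ norm $O(\epsilon)$. Its log-likelihood ratio $L$ of $a$ against $b$ satisfies $\mathbb E_ae^{-L/(2s_{ab})}\le\kappa/e$. The check *passes* if $L\ge2s_{ab}$, and
$$\mathbb P_a(\text{fail})\le\kappa,\qquad \mathbb P_b(\text{pass})\le e^{-2s_{ab}} .$$

### 4.3 A Transfer Principle

A posterior plays two roles. It weights future costs, and it records evidence. The weights need high relative precision, whereas the evidence may be blurred at the scales $s_{ab}$. We therefore use separate variables: weights $w\in\mathbb R_+^K$, with $|w|=\sum_aw_a$, and evidence $x=(x_{ab})_{a\ne b}$.

**Definition 2 (Regular loss).** A Borel function $\phi(w,x)\ge0$ is *regular* if:

- **(L1)** It is homogeneous of degree one in $w$, and 1-Lipschitz in $w$ for the $\ell_1$ norm.
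- **(L2)** Raising one coordinate from $x_{ab}$ to any larger value lowers $\phi$ by an amount in $[0,\alpha^{-1}w_ae^{-x_{ab}}]$.

Let $\phi^+(p)$ and $\phi^-(p)$ be the supremum and infimum of $\phi$ over the box
$$|\log(w_a/p_a)|\le\epsilon,\qquad|x_{ab}-\log(p_a/p_b)|\le\epsilon s_{ab}\qquad(a\ne b).$$

**Proposition 1 (Transfer).** Let $J=1$ if $\rho=1$, and $J=1/(\epsilon\kappa)$ otherwise. There is a portfolio $S$ of size
$$\widetilde O\big(JN^{K-2}\min\{N,(\epsilon\kappa)^{-2}\}\big)$$
such that, for every $m\in[0,1]$ and every regular $\phi$, some finite-cost policy $\sigma$ on $S$ satisfies
$$e^{-\epsilon}m\,\mathcal R(\sigma)+\mathbb E\phi^-(p^\sigma)\le(1+O(\epsilon))m+\mathbb E\phi^+(p^\pi)+O(\kappa).$$

The exponent $K-2$ arises as follows. After smoothing, the posteriors occupy about $N^{K-1}$ cells. Additional evidence against an unlikely class can only lower the optimal remaining cost. This monotonicity organizes the cells into about $N^{K-2}$ ordered chains. A bounded monotone function has bounded variation along a chain, so the number of LLMs needed per chain is independent of its length.

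## 5. Posterior-Threshold Stopping

Li et al. (2026) require confidence on every sample path. For $K=2$, let $\Pi_S(\alpha)$ be the class of policies on $S$ that stop as soon as $\min_ap_{n,a}\le\alpha$. The uniform guarantee extends to this class after a slight change of threshold.

**Theorem 3 (Pathwise confidence).** For $K=2$, every pool contains a portfolio $S$ of size $\widetilde O(\epsilon^{-6\rho-6})$ such that
$$\inf_{\sigma\in\Pi_S((1+\epsilon)\alpha)}\mathcal R(\sigma)\le(1+\epsilon)\inf_{\pi\in\Pi_{[M]}(\alpha)}\mathcal R(\pi).$$

In their model, exact optimality can require arbitrarily many LLMs. Theorem 3 shows that any fixed relative tolerance in cost and error removes this growth.

## 6. Value of Short Outputs

The screener in Theorem 1 has many possible outputs, and the next result shows that it must. Define $k_q$ as in Definition 1, for pools whose alphabets have at most $q\ge2$ symbols. LLMs that return only a label have $q=K$.

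**Theorem 4 (Bounded alphabets).** Let $\rho=1$. For every $K$,
$$\sup_\alpha k_q(\alpha,\alpha,\epsilon)\le q^{\widetilde O(\epsilon^{-6})}.$$
If $K\ge3$ and $q\ge K+1$, the same supremum is at least $2^{\Omega(1/\epsilon)}$.

At the scales of Section 4.2, the expected number of large moves of the posterior is polynomial in $1/\epsilon$. Short outputs limit the branching at each move, which removes the dependence on $\alpha$. An exponential gap between two and three classes remains.

## 7. Conclusion

We have determined how the size of a near-optimal portfolio depends on the confidence level. It stays bounded for two classes, and each further class contributes one factor of $\log(1/\alpha)$ in the worst case.

Several questions remain. Our upper bounds prove existence and do not supply an efficient selection algorithm. Apart from Corollary 1(3), the powers of $1/\epsilon$ do not match. For two classes and linear costs, the right power lies between 1 and 6. We also do not determine whether the change of threshold in Theorem 3 can be avoided for binary-output LLMs.

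# Appendix

## A. Omitted Proofs in Section 3

### A.1 Proof of Theorem 1

Put $d=K-1$, $h=\log(2/\alpha)$ and $n=\lfloor N'/(8d)\rfloor$. If $n=0$, the claim follows from $k\ge1$. Otherwise let $\Delta=h/(8dn)$ and $L=\min\{n,\lfloor c_0/\epsilon\rfloor\}$, where $c_0$ is a small constant. Since $\log(\beta/(\alpha\epsilon))\le\Delta\le h/8$,
$$\beta\le\beta e^{h-\Delta}\le2\epsilon,\qquad e^{-h/8}\le\epsilon. \tag{A.1}$$

**Step 1: The pool.** Let $\mathcal U$ consist of the integer vectors $u\in\mathbb Z^d$ with $u_1,\dots,u_{d-1}\in[n]$ and $r(u):=dn-\sum_iu_i\in[L]$. Then $|\mathcal U|=n^{d-1}L$, and
$$e_i(u):=h/8+\Delta u_i\in[h/8,h/4].$$
All waiting times are zero. We allow zero probabilities until Step 3.

- The *screener* has price 1. Under class $K$, its output is uniform on $\mathcal U$. Under $i<K$, it returns each $u$ with probability $e^{-e_i(u)}/|\mathcal U|$, and otherwise the label $i$.
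- *Finisher* $v\in\mathcal U$ has price $2+r(v)/(2L)$. Under class $K$, it returns "pass". Under $i<K$, it returns "pass" with probability $e^{-h+e_i(v)}$, and otherwise the label $i$.

The reference policy queries the screener and then the matching finisher. It stops at any label and announces it, and otherwise announces $K$. Its error is at most $e^{-h}=\alpha/2$. Its expected cost is $3+\mathbb E_K r(u)/(2L)$ under $K$, and at most $1+3\epsilon$ under each other class.

**Step 2: Small portfolios.** Let $|S|\le|\mathcal U|/2$, and take a policy on $S$ with error at most $\beta$. It makes no query with probability at most $\beta/\xi_{\min}$. Its expected cost under each $i<K$ is therefore at least $1-O(\epsilon)$.

Call a path *good* if $D=K$ and the log-likelihood ratio of $K$ against every rival exceeds $h-\Delta$. A change of measure and (A.1) give
$$\mathbb P_K(\text{not good})\le\mathbb P_K(D\ne K)+e^{h-\Delta}\sum_{i<K}\mathbb P_i(D=K)=O(\beta e^{h-\Delta})=O(\epsilon). \tag{A.2}$$

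Under $K$, draw the screener's first output $u$ in advance. We claim that each good path costs at least
$$3+\frac{r(u)+\mathbf 1\{\text{finisher }u\notin S\}}{2L}. \tag{A.3}$$
This quantity is at most 4, so consider a good path of cost below 4. Three screenings give evidence at most $3h/4$, and one finisher gives at most $7h/8\le h-\Delta$. The path must therefore consist of one screening and one finisher $v$, in either order.

Its evidence against $i$ is $h+\Delta(u_i-v_i)$, so $v\le u$ coordinatewise. Hence $v=u$ or $r(v)\ge r(u)+1$, which proves (A.3).

It follows that the policy costs at least $\xi_K/(4L)-O(\epsilon)$ more than the reference policy. For small $c_0$, this exceeds $4\epsilon$, while the reference cost is at most $7/2$. Thus every $(1+\epsilon)$-optimal portfolio has more than $n^{d-1}L/2$ members.

**Step 3: Positive probabilities.** Replace each output by a uniform symbol with a small probability $\gamma$. The original LLMs can simulate the modified ones, so the lower bound on cost persists. The reference policy's cost and error are continuous in $\gamma$, and both comparisons above have slack. A small $\gamma>0$ gives a pool satisfying Assumption 1. $\square$

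## B. Omitted Proofs in Section 4

### B.1 Supporting Results

We use Richter's theorem (Richter 1957, Bayer and Teichmann 2006): *given a finite measure and $n$ integrable real functions, some nonnegative measure with at most $n$ atoms gives each function the same integral.*

Put
$$\delta=\frac{\epsilon}{\log(1/\kappa)},\qquad B=\frac{C_1}{\delta^2\kappa},\qquad\eta=\frac\kappa B,\qquad R=2\log\frac1\eta,$$
where $C_1\ge1$ is a constant fixed in Lemma B.3. Set $g(t)=0$ for $t<0$, and let
$$c_j(t)=c_j+\mathbb E[g(t+T_j)-g(t)].$$

#### B.1.1 The Value Function of a Portfolio

Fix any portfolio $S$, any $m\in[0,1]$ and any regular $\phi$. From a starting point $(w,x,t)$, a policy generates a process $(w_n,x_n,t_n)$. Here $w_{n,a}=w_ap_{n,a}/\xi_a$, the coordinate $x_{n,ab}$ is $x_{ab}$ plus the accumulated log-likelihood ratio of $a$ against $b$, and $t_n$ is $t$ plus the elapsed time. Both $w_{n,a}$ and $w_{n,a}e^{-x_{n,ab}}$ are martingales.

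Define
$$U(w,x,t)=\inf_\sigma\mathbb E\Big[m\sum_{n<\tau}|w_n|\,c_{j_{n+1}}(t_n)+\phi(w_\tau,x_\tau)\Big],$$
where $\sigma$ ranges over policies on $S$ with boundedly many queries. The expected running cost equals $m\sum_aw_a\mathbb E_a[C_\sigma+g(t+W_\sigma)-g(t)]$.

The function $U$ is the decreasing limit of finite-horizon values. It is therefore Borel and homogeneous in $w$, and $0\le U\le\phi\le|w|$. For $j\in S$ it satisfies
$$U(w,x,t)\le m|w|c_j(t)+\sum_y\mathbb E\,U\big((w_aP_{j,a}(y))_a,\ x+\ell_j(y),\ t+T_j\big), \tag{B.1}$$
where $\ell_{j,ab}(y)=\log(P_{j,a}(y)/P_{j,b}(y))$.

**Lemma B.1.** The function $U$ satisfies (L2). If $w^-$ is $w$ with coordinate $a$ set to zero, then
$$|U(w,x,t)-U(w^-,x,t)|\le3\sqrt{w_a|w|}.$$

*Proof.* Property (L2) holds for each policy because $w_{n,a}e^{-x_{n,ab}}$ is a martingale, and it passes to the infimum. Using the same policy at $w$ and $w^-$ gives $U(w^-)\le U(w)+w_a$ by (L1).

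For the other direction, assume $w_a>0$ and put $\gamma=\sqrt{w_a/|w|}$. Take any policy for $w^-$ and interrupt it as soon as $w_{n,a}>\gamma|w_n^-|$. Before interruption, $|w_n|\le(1+\gamma)|w_n^-|$. At interruption, the loss is at most $(1+1/\gamma)w_{n,a}$. Without interruption, it is at most $\phi(w_\tau^-,x_\tau)+w_{\tau,a}$. Optional stopping gives
$$U(w)\le(1+\gamma)U(w^-)+(1+1/\gamma)w_a\le U(w^-)+3\sqrt{w_a|w|}.\qquad\square$$

#### B.1.2 Smoothing

For $A\subseteq[K]$, let $E_A$ be the Euclidean space with coordinates $z_0$, $z_a$ and $z_{ab}$, where $a\in A$ and $b\in[K]\setminus\{a\}$. A point encodes
$$t=\delta z_0,\qquad w_a=e^{\delta z_a},\qquad x_{ab}=\delta s_{ab}z_{ab},$$
with $w_a=0$ for $a\notin A$. By (L2), $U$ does not depend on the omitted coordinates of $x$. We regard it as a function on the disjoint union of the spaces $E_A$.

*Deleting* class $a$ means projecting onto $E_{A\setminus\{a\}}$. Let $\Phi_A(p,t)\in E_A$ encode the time $t$, the weights $w_a=p_a$ and the evidence $x_{ab}=\log(p_a/p_b)$.

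Let $G$ be standard Gaussian, with density $\varphi$. Independently, let $V$ have independent coordinates with a fixed smooth density supported in $[-1,1]$. Put $\zeta=G+V$ and
$$u(z)=\mathbb EU(z+G),\qquad f(z)=\mathbb Eu(z+V).$$
The Gaussian tail bound gives
$$\mathbb P(\delta\|\zeta\|_\infty>\epsilon)\le\kappa^2. \tag{B.2}$$

**Lemma B.2.** Let $z\in E_A$ have $z_a\le1$ for all $a\in A$. The following hold uniformly in $S,m,\phi$.

(a) We have $u(z)=O(1)$, and deleting class $a$ changes $u$ by $O(e^{\delta z_a/2})$.

(b) Let $\bar z_{ab}=(\log(1/\alpha)+R)/(\delta s_{ab})+R$. Replacing $z_{ab}$ by $\min\{z_{ab},\bar z_{ab}\}$ changes $u$ by $O(\eta)$.

(c) On the sup-norm ball of radius 3 about $z$, the function $u$ is within $O(\eta)$ of a polynomial of degree at most $\lceil R\rceil$.

*Proof.* Part (a) follows from $U\le|w|$ and Lemma B.1. For (b), suppose $z_{ab}>\bar z_{ab}$. When $G_{ab}\ge-R$, both evidence values are at least $\log(1/\alpha)+R$, so (L2) bounds the change by $w_ae^{-R}$. The complementary event has probability at most $e^{-R}$ and is independent of the weights.

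For (c), let $\|v\|_\infty\le3$. The function
$$\lambda\mapsto u(z+\lambda v)=\int U(z+y)\varphi(y-\lambda v)\,dy$$
is entire and is $O(1)$ for complex $|\lambda|\le2$, because $U(z+y)\le\sum_ae^{\delta(1+y_a)}$. By Cauchy's estimates, its Taylor remainder of degree $\lceil R\rceil$ at $\lambda=1$ is $O(2^{-R})=O(\eta)$. $\square$

#### B.1.3 The Occupation Measure

Run the benchmark $\pi$ with its clock started at $t_0=\epsilon$. Define
$$A_n=\{a:p_{i,a}\ge\kappa^2\text{ for all }i\le n\},\qquad Z_n=\Phi_{A_n}(p_n,t_n).$$
Let $\tau'$ be the smaller of $\tau$ and the first $n$ with $t_n>1/\kappa$. Markov's inequality gives $\mathbb P(t_\tau>1/\kappa)\le2\kappa$. Let $\mu$ be the expected counting measure of the quadruples $(A_n,p_n,t_n,j_{n+1})$, $n<\tau'$. It is finite because prices are positive.

For $\omega=(A,p,t,j)$, let $p'$ be the random posterior after querying $j$ from $p$. Put $z=\Phi_A(p,t)$ and $Z'=\Phi_A(p',t+T_j)$, and define the signed measure
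$$\nu_\omega=\operatorname{Law}(z+V)-\operatorname{Law}(Z'+V).$$
Thus $\nu_\omega(u)=f(z)-\mathbb Ef(Z')$.

Apply (B.1) at $z+\zeta$. By homogeneity, its last term is the expectation of $U(Z'+\zeta)$ over $Z'$. Averaging over $\zeta$ gives
$$\nu_\omega(u)\le m\,r(\omega)\quad\text{if }j\in S,\qquad r(\omega):=\mathbb Ee^{\delta\zeta_0}\cdot\mathbb Ec_j(t+\delta\zeta_0). \tag{B.3}$$
Telescoping and Minkowski's inequality give
$$\int r\,d\mu\le\mathbb Ee^{\delta\zeta_0}\cdot\mathbb E[C_\pi+g(\epsilon+\delta\zeta_0+W_\pi)]\le1+O(\epsilon). \tag{B.4}$$

The next bound holds however many queries $\pi$ makes. Here $\|\cdot\|$ is the total variation norm.

**Lemma B.3.** For a suitable $C_1$, $\int\|\nu_\omega\|\,d\mu\le B$.

*Proof.* For $a\in A$ and $b\ne a$, consider the positive random variables
$$v_0=e^{-T_j},\qquad v_a=\frac{p_a'}{p_a},\qquad v_{ab}=\Big(\frac{p_a'}{p_a}\Big)^{1-1/s_{ab}}\Big(\frac{p_b'}{p_b}\Big)^{1/s_{ab}}.$$
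Each has mean at most 1. The coordinates of $\delta(Z'-z)$ are $-\log v_0$, $\log v_a$ and $\log v_a-\log v_{ab}$.

For any Borel $\psi$ with $|\psi|\le1$, we can therefore write $\mathbb E_V\psi(Z'+V)=F(\log v)$. Because $V$ has a smooth density, $F$ and its first two derivatives are $O(\delta^{-2})$. Hence
$$\Big|F(\log v)-F(0)-2\sum_i\partial_iF(0)(\sqrt{v_i}-1)\Big|\le O(\delta^{-2})\sum_i(\sqrt{v_i}-1)^2 .$$
This follows from Taylor's theorem if all $|\sqrt{v_i}-1|\le1/2$, and from the bounds on $F$ and $\nabla F$ otherwise. Since $\mathbb E(\sqrt{v_i}-1)^2\le2(1-\mathbb E\sqrt{v_i})$, we obtain
$$\|\nu_\omega\|\le O(\delta^{-2})\sum_i(1-\mathbb E\sqrt{v_i}).$$
It remains to show that each term of the sum has $\mu$-integral $O(1/\kappa)$.

For the clock, $1-\mathbb E\sqrt{v_0}\le\bar c_j$, and (1) applies. For $a\in A$, we have $p_a\ge\kappa^2$, so
$$1-\mathbb E\sqrt{v_a}\le\kappa^{-1}\big(\sqrt{p_a}-\mathbb E\sqrt{p_a'}\big).$$
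The expected decrements of the supermartingale $\sqrt{p_{n,a}}$ sum to at most 1.

Finally, $\mathbb E\sqrt{v_av_{ab}}=1-d_{j,ab}(s_{ab})$. View $1$, $\sqrt{v_a}$ and $\sqrt{v_{ab}}$ as unit vectors in a Hilbert space, adding an orthogonal component to the last if needed. The squared triangle inequality gives
$$1-\mathbb E\sqrt{v_{ab}}\le2(1-\mathbb E\sqrt{v_a})+2d_{j,ab}(s_{ab}).$$
By (1) and (2), $\int d_{j,ab}(s_{ab})\,d\mu\le2/\kappa$. $\square$

#### B.1.4 Covering by Chains

All the measures $\nu_\omega$ are carried by
$$\mathcal Z=\{\Phi_A(p,t)+v:\ A\subseteq[K],\ p\text{ a posterior},\ t\ge0,\ \|v\|_\infty\le1\},$$
where we restrict to $t=\epsilon$ if $\rho=1$. Call $z$ *late* if $\delta z_0>1+1/\kappa$. On the other points, $z_0$ ranges over $\bar J=\widetilde O(J)$ unit intervals.

Obtain $\hat z$ from $z\in\mathcal Z$ by deleting every class with $\delta z_a<-R$ and capping each remaining $z_{ab}$ at $\bar z_{ab}$. Lemma B.2 gives
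$$|u(z)-u(\hat z)|=O(\eta). \tag{B.5}$$

Divide each $E_A$ into half-open unit lattice cubes. A *chain* is a set of cubes in one $E_A$ whose corners agree in $z_0$ and all $z_a$, and are totally ordered coordinatewise in the $z_{ab}$.

**Lemma B.4.** Let $\bar N=R/\delta+\log(1/\alpha)/(\delta s_0)=\widetilde O(N)$. The points $\hat z$, for $z\in\mathcal Z$ not late, meet $O(\bar J\bar N^{K-1})$ cubes. All but $O(\bar J(R/\delta)^{K-1})$ of these cubes can be partitioned into at most $Q=O(\bar J\bar N^{K-2})$ chains.

*Proof.* Fix the set $A$ of surviving classes and the unit interval containing $z_0$. Put $l_b=\log(1/p_b)$. Each $a\in A$ has $l_a\le R+1$, and the remaining coordinates of $\hat z$ are within 1 of
$$-\frac{l_a}\delta,\qquad\min\Big\{\frac{l_b-l_a}{\delta s_{ab}},\ \bar z_{ab}\Big\}. \tag{B.6}$$

Cut the range of each $l_b$ at multiples of $\delta$ until $R+1$ is passed. For each $a\ne b$, also cut it at multiples of $\delta s_{ab}$ until $\delta s_{ab}\bar z_{ab}+R+1$ is passed. This gives $O(\bar N)$ intervals per class. Together, the intervals containing the $l_b$ determine (B.6) up to $O(1)$.

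Fix a most likely class $b^*$. Since $e^{-R}\le\delta$, the interval containing $l_b$ determines $p_b$ up to $\delta$. Also,
$$p_{b^*}=1-\sum_{b\ne b^*}p_b\ge1/K.$$
The other $K-1$ intervals therefore determine $l_{b^*}$ up to $O(\delta)$. This proves the first count. Using only multiples of $\delta$ shows likewise that points with every $l_b\le R+1$ meet $O(\bar J(R/\delta)^{K-1})$ cubes.

For any other point, some $b\ne b^*$ has $l_b>R+1$, and hence $b\notin A$. Fix $b$ and the intervals of the $K-2$ classes other than $b,b^*$. Since $p_b\le\delta$, this again determines $l_{b^*}$ up to $O(\delta)$.

Up to $O(1)$, only the coordinates $\hat z_{ab}$, $a\in A$, can now vary, and they are nondecreasing functions of $l_b$. Rounding this monotone curve down to the lattice gives a chain. A bounded number of its lattice translates cover the points in question. Assign each cube to one chain that contains it. $\square$

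#### B.1.5 Compression

**Lemma B.5.** There is a nonnegative measure $\mu'$ with $\widetilde O(JN^{K-2}\min\{N,(\epsilon\kappa)^{-2}\})$ atoms such that $\int r\,d\mu'=\int r\,d\mu$ and, simultaneously for all $S,m,\phi$,
$$\Big|\int\nu_\omega(u)\,d\mu-\int\nu_\omega(u)\,d\mu'\Big|=O(\kappa).$$

*Proof.* The measure $\bar\nu=\int|\nu_\omega|\,d\mu$ has mass at most $B$. Late points have mass at most $\mathbb P(t_\tau>1/\kappa)\le2\kappa$. Identify each cube with the set of non-late $z$ for which $\hat z$ lies in it.

Traverse each chain and group consecutive cubes into *blocks*, extending a block as long as its $\bar\nu$-mass stays at most $\kappa/Q$. Cubes outside the chains form their own blocks. Every block is then a single cube or has mass at most $\kappa/Q$.

Two consecutive blocks of a chain have combined mass above $\kappa/Q$, so the chains contain at most $Q+2BQ/\kappa$ blocks. By Lemma B.4, the total number of blocks is
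$$O\big(\bar J\bar N^{K-2}\min\{\bar N,B/\kappa\}\big).$$

Let $\bar\varphi(y)$ be the supremum of $\varphi(y-v)$ over $v$ in the unit cube. For a block $\mathcal B$ with first corner $z'$ and last corner $z''$, put
$$o_{\mathcal B}=\int[U(z'+y)-U(z''+y)]\,\bar\varphi(y)\,dy .$$
This vanishes for a single cube. By the monotonicity in (L2), these numbers are nonnegative and their sum along a chain telescopes to $O(1)$. Hence
$$\sum_{\mathcal B}\bar\nu(\mathcal B)\,o_{\mathcal B}=O(\kappa).$$

Let $\{\hat z\}$ denote the vector of fractional parts of $\hat z$. For $z\in\mathcal B$, monotonicity also gives $0\le u(z'+\{\hat z\})-u(\hat z)\le o_{\mathcal B}$. By (B.5) and Lemma B.2(c), on $\mathcal B$ the function $u$ is therefore within $O(\eta)+o_{\mathcal B}$ of a polynomial in $\{\hat z\}$ of degree at most $\lceil R\rceil$.

Apply Richter's theorem to the following functions of $\omega$:

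- the cost $r(\omega)$;
- the $|\nu_\omega|$-mass of the late set and of each block;
- the $\nu_\omega$-integral over each block of each monomial in $\{\hat z\}$ of degree at most $\lceil R\rceil$.

There are $O(R^{K^2+1})$ functions per block, and none depends on $S$, $m$ or $\phi$. The polynomial parts have equal integrals under $\mu$ and the resulting $\mu'$. Under either measure, the remainders and the late set contribute at most
$$O(\eta B)+\sum_{\mathcal B}\bar\nu(\mathcal B)o_{\mathcal B}+O(\kappa)=O(\kappa).\qquad\square$$

### B.2 Proof of Lemma 1

Since $s_{ab}>s_0$, continuity gives an LLM $j$ with $d:=d_{j,ab}(s_{ab})=\bar c_j/\kappa$. Query it $n=\lceil(1+\log(1/\kappa))/d\rceil$ times. Then
$$\mathbb E_ae^{-L/(2s_{ab})}=(1-d)^n\le\kappa/e,\qquad\mathbb E_be^L=1.$$
Markov's inequality gives both probability bounds.

Since $d\le1$, we have $n\bar c_j\le\kappa(2+\log(1/\kappa))\le\epsilon^\rho$, which bounds the price. Rosenthal's (1970) inequality for independent nonnegative variables bounds the $\rho$-th moment of the delay by $O(n\mathbb ET_j^\rho+(n\mathbb ET_j)^\rho)=O(\epsilon^\rho)$. $\square$

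### B.3 Proof of Proposition 1

Let $S$ consist of the LLMs that occur in the atoms of $\mu'$. Lemma B.5 holds for all portfolios, so it holds for this one. With (B.3) and (B.4), it gives
$$\int\nu_\omega(u)\,d\mu\le(1+O(\epsilon))m+O(\kappa).$$

Along $\pi$, each class is deleted at most once, when its posterior is below $\kappa^2$. By Lemma B.2(a), a deletion changes $f$ by $O(\kappa)$. Since $f(Z_n)$ is bounded and $\mathbb E\tau'<\infty$, telescoping gives
$$f(Z_0)=\int\nu_\omega(u)\,d\mu+\mathbb Ef(Z_{\tau'})+O(\kappa).$$

From $U\le\phi$, (L1), (B.2) and the Cauchy–Schwarz inequality,
$$f(\Phi_A(p,t))\le\phi^+(p)+O\Big(\kappa+\sum_{a\notin A}p_a\Big). \tag{B.7}$$
Optional stopping gives $\mathbb E\sum_{a\notin A_{\tau'}}p_{\tau',a}\le K\kappa^2$, and $\mathbb P(\tau'<\tau)\le2\kappa$. Therefore
$$f(Z_0)\le(1+O(\epsilon))m+\mathbb E\phi^+(p^\pi)+O(\kappa). \tag{B.8}$$

Note that $A_0=[K]$. By (B.2) and $U\ge0$, some fixed $\zeta$ with $\delta\|\zeta\|_\infty\le\epsilon$ has $U(Z_0+\zeta)\le f(Z_0)+O(\kappa)$. Take a policy $\sigma$ within $\kappa$ of this value.

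Its starting weights are at least $e^{-\epsilon}\xi$, and its starting clock is nonnegative. Since $g(t+W)-g(t)\ge g(W)$ for $t\ge0$, its running cost is at least $e^{-\epsilon}m\mathcal R(\sigma)$. Its terminal pair $(w_\tau,x_\tau)$ lies in the box about $p^\sigma$, so its loss is at least $\phi^-(p^\sigma)$. $\square$

### B.4 Proof of Theorem 2

We may assume $\mathcal R^*_{[M]}(\alpha)<\infty$. Choose $\pi$ within a factor $1+\epsilon$ of this optimum. Take $S$ from Proposition 1 and add the at most $K(K-1)$ LLMs used by the checks.

**Step 1: A tentative decision.** Allow policies to abstain, and count abstention in the event $D\ne\theta$. For a probability vector $(m,m_2,m_3)$, define
$$\phi(w,x)=\min\Big\{m_2|w|,\ \min_a\Big[m_2(|w|-w_a)+\frac{m_3}{\alpha}w_a\sum_{b\ne a}e^{-x_{ab}-\epsilon s_{ab}}\Big]\Big\}.$$
Property (L2) is immediate. Property (L1) holds because the coefficient of $w_a$ in the $a$-th bracket can be capped at $m_2$ without changing $\phi$. Moreover,
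$$\phi^+(p)\le e^\epsilon(m_2+m_3/\alpha)(1-\max_ap_a), \tag{B.9}$$
$$\phi^-(p)\ge e^{-\epsilon}\min\Big\{m_2,\ \min_a\Big[m_2(1-p_a)+\frac{m_3}\alpha\sum_{b\ne a}e^{-2\epsilon s_{ab}}p_b\Big]\Big\}.$$

Let the policy $\sigma$ from Proposition 1 abstain or announce $a$ according to which term attains the last minimum. Put
$$X(\sigma)=\alpha^{-1}\sum_{a\ne b}e^{-2\epsilon s_{ab}}\xi_b\,\mathbb P_b(D=a).$$
Since $\mathbb E[1-\max_ap^\pi_a]\le\alpha$,
$$m\mathcal R(\sigma)+m_2\mathbb P(D\ne\theta)+m_3X(\sigma)\le(1+O(\epsilon))(m+m_2\alpha+m_3)+O(\kappa).$$
The attainable triples form a convex set, and such a bound holds for every $(m,m_2,m_3)$. By the separating hyperplane theorem, a single policy $\sigma$ on $S$ satisfies
$$\mathcal R(\sigma)\le1+O(\epsilon),\qquad\mathbb P(D\ne\theta)\le(1+O(\epsilon))\alpha+O(\kappa),\qquad X(\sigma)\le1+O(\epsilon).$$

**Step 2: Verification.** If $\alpha\ge\epsilon^\rho$, replace abstention by any guess. The error is at most $(1+O(\epsilon))\alpha$, because $\kappa\le\epsilon\alpha$.

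Otherwise proceed in rounds. In each round, run a fresh copy of $\sigma$. If it announces $a$, run the checks of all cheap pairs $(a,b)$, and accept $a$ if they all pass. After an abstention or a failed check, start another round.

Under every class, a round is rejected with probability at most $\gamma=O(\epsilon^\rho)$. Under $b$, a round accepts $a\ne b$ with probability at most
$$e^{2\epsilon s_0}e^{-2\epsilon s_{ab}}\,\mathbb P_b(D=a).$$
For a cheap pair this follows from Lemma 1. For any other pair it holds because $s_{ab}=s_0$. The final error is therefore at most
$$\frac{e^{2\epsilon s_0}\alpha X(\sigma)}{1-\gamma}\le(1+O(\epsilon))\beta .$$

The checks add $O(\epsilon)$ to a round's price and to the $L^\rho$ norm of its delay. Repetition multiplies the expected price by at most $(1-\gamma)^{-1}$. By Minkowski's inequality under each class, it multiplies the delay norm by at most $\sum_{i\ge0}\gamma^{i/\rho}=1+O(\epsilon)$.

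In both cases we have a policy with cost at most $1+O(\epsilon)$ and error at most $(1+C\epsilon)\beta$, for a constant $C$.

**Step 3: Removing the excess error.** Since $\beta\le\xi_{\min}/4$, this policy has error $e_a\le1/3$ under each class $a$. By the Chernoff bound, a plurality vote over 40 independent copies errs under $a$ with probability at most
$$(4e_a(1-e_a))^{20}\le4e_a(8/9)^{19}\le e_a/2 .$$
The vote costs at most $40^\rho$ times as much. Use it with probability $2C\epsilon$, and use one copy otherwise. The error is at most $(1-C\epsilon)(1+C\epsilon)\beta\le\beta$, and the cost is at most $1+O(\epsilon)$.

Finally, divide $\epsilon$ by a suitable constant, which changes $N$ by a constant factor. Substituting $\kappa=\epsilon^{\rho+1}$ in Proposition 1 gives the stated sizes. $\square$

## C. Omitted Proofs in Section 5

### C.1 Proof of Theorem 3

Take $\pi\in\Pi_{[M]}(\alpha)$ within a factor $1+\epsilon$ of the optimum, which we may assume finite. Use Section 4.2 with $\beta=\alpha$ and $\kappa=\epsilon^{2\rho+1}$. Let $S$ contain the portfolio of Proposition 1, the LLMs of the checks, and the portfolio of Theorem 2. Its size is $\widetilde O(\epsilon^{-6\rho-6})$.

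For a regular loss $\psi$, apply Proposition 1 with $\phi=(1-m)\psi$ for every $m\in[0,1]$. Separation, as in Appendix B.4, gives a policy $\sigma$ on $S$ with
$$\mathcal R(\sigma)\le1+O(\epsilon),\qquad\mathbb E\psi^-(p^\sigma)\le\mathbb E\psi^+(p^\pi)+O(\kappa). \tag{C.1}$$
Call $p$ *confident* if $\min_ap_a\le e^{5\epsilon}\alpha$. We first reach a confident posterior with probability $1-O(\epsilon^\rho)$.

**Case 1: $\alpha\ge\epsilon^\rho$.** Take the regular loss $\psi=(\min_aw_a-e^{2\epsilon}\alpha|w|)_+$. Then $\psi^+(p^\pi)=0$ and
$$\psi^-(p)\ge e^{-\epsilon}\big(\min_ap_a-e^{4\epsilon}\alpha\big)_+ .$$
By (C.1) and Markov's inequality, $p^\sigma$ fails to be confident with probability $O(\kappa/(\epsilon\alpha))=O(\epsilon^\rho)$.

**Case 2: $\alpha<\epsilon^\rho$.** Put $H=\log((1-\alpha)/\alpha)$, and let $b$ denote the class other than $a$. The loss
$$\psi=\sum_aw_a\mathbf 1\{x_{ab}<H-\epsilon s_{ab}\}$$
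is regular, and $\psi^+(p^\pi)\le e^\epsilon\alpha$. By (C.1), with probability $1-O(\epsilon^\rho)$ the true class $a$ ends with log-odds at least $H-2\epsilon s_{ab}$.

If $(a,b)$ is not cheap, then $s_{ab}=1$ and this posterior is confident. Whenever $p^\sigma$ is not confident, run the checks of all cheap pairs. If $(a,b)$ is cheap, their combined log-likelihood ratio still satisfies $\mathbb E_ae^{-L/(2s_{ab})}\le\kappa/e$, because each additional query contributes a factor at most 1. The true log-odds then rise by at least $2s_{ab}$, except with probability $\kappa$.

**Completion.** Theorem 2 provides a policy on $S$ with error at most $\alpha$ and cost at most 2. If confidence has not been reached, run fresh copies of this policy until it is.

Under either class, a vote over $2n$ copies errs with probability at most $(4\alpha/\xi_{\min})(3/4)^{n-1}$. This also bounds the expected posterior error, conditional on the earlier history. By Markov's inequality, the $i$-th copy is needed with probability $O(\epsilon^\rho(3/4)^{i/2})$.

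Given the class and the past, each copy has expected price and $\rho$-th delay moment at most $2/\xi_{\min}$. By Minkowski's inequality, completion adds $O(\epsilon)$ to the delay norm, and it adds $O(\epsilon)$ to the expected price.

Stopping the whole procedure at the first confident posterior only lowers its cost. The result lies in $\Pi_S(e^{5\epsilon}\alpha)$ and costs at most $1+O(\epsilon)$. Rescaling $\epsilon$ finishes the proof. $\square$

## D. Omitted Proofs in Section 6

### D.1 Proof of the Upper Bound in Theorem 4

Use the notation of Appendix B with $\rho=1$. The clock is constant, so $\tau'=\tau$. By Richter's theorem applied to the seed, we may take $\pi$ to be a mixture of at most three deterministic policies. Include the choice among them in the history.

By (B.9), the proof of Theorem 2 uses only losses with $\phi^+(p)\le\lambda(1-\max_ap_a)$ for some $\lambda\ge0$. It suffices to find a small $S$ for which (B.8) holds for all these losses, with $\lambda\alpha$ in place of $\mathbb E\phi^+(p^\pi)$.

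**Step 1: Epochs.** Divide each path into consecutive epochs. An epoch starting at $z\in E_A$ ends after the first query at which $\pi$ stops, a class is deleted, or $\|\Phi_A(p,t)-z\|_\infty>2$.

Let $\psi$ be the indicator of the unit ball about $z$. The function $\mathbb E\psi(\cdot+V)$ takes values in $[0,1]$, equals 1 at $z$, and vanishes at distance above 2. Telescoping this function bounds the probability of the third kind of ending by the expected sum of $\|\nu_\omega\|$ over the epoch. By Lemma B.3, the expected number of epochs is at most $B+K+1$.

Consider an epoch starting at history $o$. For each history $i$ at which it makes a query, let $\mu_o(i)=\mathbb P(i\mid o)$, and write $\nu_i$ and $r(i)$ for the corresponding quantities. Let $\mathcal E(i)$ be the set of at most $q$ successors that end the epoch. Define
$$\tilde\nu_i=\nu_i+\sum_{i'\in\mathcal E(i)}\mathbb P(i'\mid i)\operatorname{Law}(\Phi_A(p_{i'},t)+V).$$
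The ending successors cancel, so $\tilde\nu_i$ is supported in the ball of radius 3 about $Z_o$. Telescoping gives
$$f(Z_o)=\sum_i\mu_o(i)\,\tilde\nu_i(u). \tag{D.1}$$
The expected sum of $\|\tilde\nu_i\|$ over a whole path is at most $2B+K+1$.

**Step 2: Recursive compression.** Let $o$ be a history at which an epoch starts or $\pi$ stops. Follow $\pi$ from $o$ for $l$ epochs, or until it stops. Let $X_1(o,l)$, $X_2(o,l)$ and $X_3(o,l)$ be the conditional expectations of, respectively:

1. the sum of $r(i)$ over the queries;
2. $1-\max_ap_a$ if $\pi$ has stopped, and zero otherwise;
3. $\eta\sum_i\|\tilde\nu_i\|$, plus $\kappa$ per deleted class, plus a final term equal to $\kappa+\sum_{a\notin A}p_a$ if $\pi$ has stopped and to 1 otherwise.

We claim that there are $n_0=\widetilde O(1)$, a constant $C$, and sets $S(o,l)$ of size at most $(2qn_0)^l$ such that
$$f(Z_o)\le mX_1(o,l)+\lambda X_2(o,l)+CX_3(o,l)\qquad\text{whenever }S\supseteq S(o,l). \tag{D.2}$$
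If $\pi$ stops at $o$, or if $l=0$, take the empty set and use (B.7) or $f=O(1)$.

Otherwise apply Richter's theorem to $\mu_o$ and the following functions of $i$:

- the moments of $\tilde\nu_i$ through degree $\lceil R\rceil$;
- $\|\tilde\nu_i\|$, $r(i)$, and the expected number of deletions at this query;
- $\sum_{i'\in\mathcal E(i)}\mathbb P(i'\mid i)X_s(i',l-1)$ for $s=1,2,3$.

This gives a measure $\mu_o'$ with at most $n_0$ atoms. Let $S(o,l)$ contain the LLMs queried at these atoms and the sets $S(i',l-1)$ of their ending successors. Its size is at most $n_0+qn_0(2qn_0)^{l-1}\le(2qn_0)^l$.

By (D.1) and Lemma B.2(c),
$$f(Z_o)\le\sum_i\mu_o'(i)\big[\tilde\nu_i(u)+O(\eta)\|\tilde\nu_i\|\big].$$
At each atom, (B.3) and Lemma B.2(a) give
$$\tilde\nu_i(u)\le m\,r(i)+\sum_{i'\in\mathcal E(i)}\mathbb P(i'\mid i)\big[f(Z_{i'})+O(\kappa)\,|A_i\setminus A_{i'}|\big].$$
Apply the induction hypothesis to each $f(Z_{i'})$. Every resulting term has the same integral under $\mu_o'$ and $\mu_o$. This proves (D.2) for any $C$ exceeding the implied constants in the base cases and the last two displays.

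**Step 3: The depth.** Take $l=\lceil(B+K+1)/\kappa\rceil=\widetilde O(\epsilon^{-6})$. More than $l$ epochs occur with probability at most $\kappa$. Averaged over the at most three initial histories, $X_1\le1+O(\epsilon)$, $X_2\le\alpha$ and $X_3=O(\kappa)$. The union of their sets $S(o,l)$ gives the required form of (B.8) and has size $q^{\widetilde O(\epsilon^{-6})}$. $\square$

### D.2 Proof of the Lower Bound in Theorem 4

Let $n=\lfloor\xi_K/(8\epsilon)\rfloor$ and $h=\log(2/\alpha)$, and let $\alpha\to0$ with $\epsilon$ fixed. Put
$$\Delta=\frac{h}{16n(n+1)^{2n+1}},\qquad\gamma_{l,y}=\Delta(n+1)^{2l+y}\quad(l\in[n],\ y\in\{0,1\}).$$
Define $e_{1,l,y}=3h/(16n)+\gamma_{l,y}$, and $e_{i,l,y}=3h/(16n)-\gamma_{l,y}$ for $1<i<K$. All these numbers lie in $[h/(8n),h/(4n)]$.

There are $n$ screeners, each of price $1/n$. Under class $K$, screener $l$ returns a uniform bit. Under $i<K$, it returns bit $y$ with probability $e^{-e_{i,l,y}}/2$, and otherwise the label $i$. For each $v\in\{0,1\}^n$ there is a finisher as in Appendix A, with price 2 and $e_i(v)=\sum_le_{i,l,v_l}$. Every alphabet has at most $K+1$ symbols, and waiting times are zero.

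The reference policy queries each screener once and then the matching finisher, stopping at any label. Its error is at most $\alpha/2$. Its expected cost is 3 under $K$ and $1/n+o(1)$ under the other classes.

Now take a policy with error at most $\alpha$ on a portfolio of size at most $2^{n-1}$. Under $i<K$, it costs at least $1/n-o(1)$. Under $K$, the change of measure in (A.2) shows that its path is good with probability $1-O(e^{-\Delta})=1-o(1)$.

Consider a good path of cost at most 3. Screeners alone give evidence at most $3h/4$, so the path has one finisher $v$ and at most $n$ screenings. Adding the evidence against classes 1 and 2 shows that it has exactly $n$ screenings.

Both evidence totals exceed $h-\Delta$. The observed sum of the $\gamma$'s is therefore at distance less than $\Delta$ from $\sum_l\gamma_{l,v_l}$, and so equals it. By uniqueness of expansions in base $n+1$, each screener $l$ was queried once and returned $v_l$.

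Draw the screeners' first outputs in advance. They match a finisher in the portfolio with probability at most $1/2$. Every good path costs at least 3, and without a match it costs at least $3+1/n$.

The policy thus exceeds the reference cost, which is at most 3, by at least $\xi_K/(2n)-o(1)\ge4\epsilon-o(1)$. Step 3 of Appendix A makes all probabilities positive without enlarging the alphabets. Hence $k_q(\alpha,\alpha,\epsilon)>2^{n-1}$ for small $\alpha$. $\square$
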